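# Approximate Bayesian Computation with Several Unknown Adjustments: a Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian Computation estimates a posterior density from $n$ simulated parameters and $d$-dimensional summary statistics. Blum (2010) obtained the mean square error $n^{-4/(d+5)}$ for rejection, linear adjustment and quadratic adjustment alike. We determine how much can be gained by adjustment. The posterior may be a sum of several components, each of which has smoothness $\alpha$ in the summary statistics only after its own unknown nonlinear adjustment. The marginal density of the summary statistics need not be continuous. For a scalar parameter and a twice differentiable posterior, the minimax integrated error at the observed summary statistics is of order $n^{-4/(5+2d/\alpha)}$. When $\alpha>2$, the minimax pointwise error is of order $(\log n/n)^{4/(5+2d/\alpha)}$. Linear estimators cannot improve on the pointwise rate $n^{-4/(d+5)}$, even after adjustment by the exact conditional mean and variance. The results extend to every parameter dimension and order of smoothness. They rest on an extrapolation formula that follows from the Noetherian property of a group ring.

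## 1. Introduction

Approximate Bayesian Computation (ABC) targets the partial posterior density
$$
g(\theta|s_{obs})=\frac{p(s_{obs}|\theta)\pi(\theta)}{p(s_{obs})},\tag{1}
$$
where $\theta\in\mathbb R^q$ is the parameter of interest, $\pi$ is its prior, and $s_{obs}\in\mathbb R^d$ summarizes the data. The likelihood is unavailable, and (1) has to be recovered from independent draws $(\theta_i,s_i)$, $i=1,\dots,n$, of the joint distribution. Beaumont, Zhang and Balding (2002) improved on rejection sampling by moving each accepted $\theta_i$ along a fitted regression. Blum and François (2010) added a correction of scale.

The main theorem of Blum (2010) gives the bias and variance of the estimators with no adjustment, linear adjustment and quadratic adjustment. It assumes that $q=1$ and that $g$, $p$ and the conditional mean are twice differentiable. In that theorem, adjustment changes a constant in the bias, and the general rate is $n^{-4/(d+5)}$ in all three cases. Biau, Cérou and Guyader (2015) later treated nearest neighbor rejection, Barber, Voss and Webster (2015) treated posterior expectations, and Li and Fearnhead (2018) studied adjustment as the data set grows.

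The closest minimax result for (1) is due to Bertin, Lacour and Rivoirard (2016). If $g$ has smoothness $\beta$ in $\theta$, and smoothness $\alpha$ in $s$ *at fixed* $\theta$, they obtain adaptively the optimal integrated square error $n^{-\zeta}$ at $s_{obs}$, where
$$
\zeta=\frac{2}{2+q/\beta+d/\alpha}.
$$
However, a posterior that moves with $s$ is generally no smoother in $s$ than in $\theta$. Their result then applies only with $\alpha=\beta$, and for $\beta=2$, $q=1$ it gives Blum's rate again.

We show that the exponent $\zeta$ remains attainable when the posterior has several components that move along different unknown curves. The components may overlap and cross, so that no single change of coordinates makes their sum smooth. We do not use the conditional mean, and we assume no smoothness of $p$.

Related problems arise in structural adaptation. Baraud and Birgé (2014) treat general composite functions under losses averaged over all variables. Such losses do not by themselves control the error at the single value $s_{obs}$. In white noise, Juditsky, Lepski and Tsybakov (2009) estimate one composite function in the supremum norm, for smoothness at most two, and Goldenshluger and Lepski (2009) treat sums of functions of linear indices. A logarithmic price for an unknown linear orientation appears in Lepski and Serdyukova (2014) and Serdyukova (2026). The new difficulties here are the presence of several nonlinear maps that do not commute, and a rough random design.

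Section 2 defines the model and the estimators. Section 3 gives the main theorem and the lower bounds. Section 4 deals with unknown $\alpha$, and Section 5 contains examples. The hypotheses and all proofs are in the Appendix.

## 2. Parameter inference with unknown adjustments

We place the origin at $s_{obs}$ and at the parameter value of interest. We write $|\cdot|$ for the maximum norm, $U=[-1,1]^{q+d}$ and $I=[-1/2,1/2]^q$.

### 2.1 Rejection and regression adjustment

Let $\tilde K$ be a kernel on $\mathbb R^q$ and $\tilde K_{b'}=b'^{-q}\tilde K(\cdot/b')$. The estimators of Blum (2010) have the form
$$
\hat g_j(\theta)=\sum_{i=1}^n\omega_i\,\tilde K_{b'}\big(\theta_i-\hat m_j(s_i)+\hat m_j(0)-\theta\big),\qquad j=0,1,2.\tag{2}
$$
The $\omega_i$ are normalized kernel weights with bandwidth $b$, and $\hat m_j$ is a local polynomial fit of degree $j$ to the conditional mean $m$. To first order, the bias is $C_1b'^2+C_{2,j}b^2$ and the variance is $C_3/(nb^db')$.

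### 2.2 Posteriors with several components

We call *adjustment* any map $T(\theta,s)$ with $T(\theta,0)=\theta$. Rejection corresponds to $T=\theta$, and regression adjustment to $T=\theta-m(s)+m(0)$. Fix $\alpha\ge\beta>0$ and put
$$
\beta_1=\min(\beta,1),\qquad \gamma=\alpha/\beta_1 .
$$
We assume that, on $U$,
$$
g(\theta|s)=\sum_{j=1}^J h_j\big(T_j(\theta,s),s\big).\tag{3}
$$
The unknown adjustments $T_j$ have smoothness $\gamma$. The unknown functions $h_j(e,s)$ have smoothness $\beta$, and smoothness $\alpha$ in $s$ at fixed $e$. Hypotheses (A2) and (A3) of Appendix A make this precise, with a bound $L$ on the norms. We denote by $\mathcal F(J,L)$ the set of all functions of this form, whether or not they are densities.

When $\alpha=\beta$, this set is an ordinary Hölder ball, up to the value of the radius. Blum's setting is $\alpha=\beta=2$, $q=1$.

For bandwidths $b,b'\in(0,1/2]$, put
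$$
r=\max(b^\alpha,b'^\beta),\qquad \tau=r^{1/\beta_1}.
$$
A simulation is *accepted* if $|s_i|\le b$, and $n_b$ is the number of accepted simulations.

### 2.3 Estimating the posterior at a point

In (2), each accepted parameter is shifted once. We allow several shifts with signed weights. Let $\mathcal T=\tau\mathbb Z^q\cap I$. For an array $w=(w_{it})$ indexed by the accepted $i$ and by $t\in\mathcal T$, set
$$
S(w)=\sum_{i,t}w_{it}\tilde K_{b'}(\theta_i-t),\qquad \|w\|=n_b\max_i\sum_t|w_{it}|.
$$

We cover $\mathcal F(J,L)$ by finitely many cells. If $\alpha=\beta$, there is one cell. If $\alpha>\beta$, take the Taylor polynomial of $T_j-\theta$ at the origin, of degree $\lceil\gamma\rceil-1$. Round its coefficients toward zero to multiples of $\tau$, and add $\theta$. This gives a polynomial adjustment $P_j$. The cell $\mathcal F_P$ consists of the functions having a representation (3) that leads to $P=(P_1,\dots,P_J)$.

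For two cells $P$ and $Q$, let $w^{PQ}$ be the minimizer of least Euclidean norm of the convex criterion
$$
\sup_{F\in\mathcal F_P\cup\mathcal F_Q}\Big|\sum_{i,t}w_{it}F(t,s_i)-F(0,0)\Big|+r\|w\|.\tag{4}
$$
These weights depend on the simulations only through the $s_i$. Our estimator of $g(0|0)$ is
$$
\hat g=\min_P\max_Q S(w^{PQ}),\tag{5}
$$
truncated to $[0,JL]$, with $\hat g=0$ if $n_b=0$.

Optimizing linear weights over a class goes back to Donoho (1994), among others. The combination of pairwise estimators in (5) follows Juditsky and Nemirovski (2020); see also Cai and Low (2004). What has to be proved is that (4) can be made of order $r$.

### 2.4 Estimating the posterior curve

Lemma 3 of the Appendix constructs a finite set $\mathcal N\subset\mathcal F(J,L)$ that approximates the class to order $r$ for $|s|\le b$. Let $\check F$ minimize over $\mathcal N$ the least squares contrast of Brunel, Comte and Lacour (2007),
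$$
\sum_{i\text{ accepted}}\Big\{\int_{|\theta|\le1}F(\theta,s_i)^2d\theta-2F(\theta_i,s_i)\mathbf 1_{|\theta_i|\le1}\Big\}.\tag{6}
$$
We estimate $g(\cdot|0)$ by $\check g=\check F(\cdot,0)$.

## 3. Bias, variance and optimal rates

### 3.1 Main theorem

Let $\mathcal M$ be the set of joint distributions that satisfy (A1)–(A3). Put $\Lambda_n=\log n$ if $\alpha>\beta$, and $\Lambda_n=1$ if $\alpha=\beta$. Throughout, $c$ and $C$ denote positive constants that depend only on $q,d,\alpha,\beta,J,L$ and $\tilde K$.

**Theorem 1.** *Under (A1)–(A4), for all $n\ge3$ and $b,b'\in(0,1/2]$,*
$$
E\big[(\hat g-g(0|0))^2\big]\le C\Big(b^{2\alpha}+b'^{2\beta}+\frac{\Lambda_n}{nb^db'^q}\Big),\tag{7}
$$
$$
E\int_I\big(\check g(\theta)-g(\theta|0)\big)^2d\theta\le C\Big(b^{2\alpha}+b'^{2\beta}+\frac{1}{nb^db'^q}\Big).\tag{8}
$$

The three terms are balanced by $b^\alpha=b'^\beta=(\Lambda_n/n)^{\zeta/2}$ in (7), and by $b^\alpha=b'^\beta=n^{-\zeta/2}$ in (8). The resulting rates are optimal.

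**Theorem 2.** *Let $J\ge1$ and $L\ge4^d$. As $n\to\infty$,*
$$
\inf_{\tilde g}\sup_{\mathcal M}E\big[(\tilde g-g(0|0))^2\big]\asymp\Big(\frac{\Lambda_n}{n}\Big)^{\zeta},
\qquad
\inf_{\tilde g}\sup_{\mathcal M}E\int_I\big(\tilde g(\theta)-g(\theta|0)\big)^2d\theta\asymp n^{-\zeta},
$$
*where the infima are over all estimators. The lower bounds hold even if $\pi$ and $p$ are known.*

**Remark 1. Effect of the dimension.** For $q=1$ and $\beta=2$, we have $\zeta=4/(5+2d/\alpha)$. Thus $d$ is replaced by $2d/\alpha$ in Blum's exponent. The number of components affects only the constants. Not knowing the adjustments costs nothing in the integrated rate. In the pointwise rate it replaces $n$ by $n/\log n$ when $\alpha>\beta$.

**Remark 2. Effect of the design.** The constants $C_{2,j}$ contain the gradient of $p$. Theorem 1 only requires $p$ to be bounded above and below near $s_{obs}$.

**Remark 3. Why the bias is of order $b^\alpha$.** Let $q=d=1$. Every function $F=h_1(\theta-v_1s)+h_2(\theta-v_2s)$ satisfies
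$$
F(0,0)=F(v_1s,s)+F(v_2s,s)-F\big((v_1+v_2)s,2s\big),
$$
however rough $h_1$ and $h_2$ may be. This identity uses the commutativity of translations. Equation (10) of the Appendix is a substitute for any number of nonlinear adjustments. Its coefficients are fixed integers, so it does not deteriorate when two adjustments are close or tangent.

**Remark 4. Smoothness of the adjustments.** Suppose that $J\ge2$, $L\ge 4^d$, and that $\gamma$ is replaced in (A2) by some $\gamma'\in[1,\alpha/\beta)$. Then the pointwise minimax rate becomes polynomially slower (Appendix C.4). For $\beta\le1$, $\alpha>\beta$ and $J\ge2$, our value of $\gamma$ is therefore the smallest possible.

### 3.2 Comparison with weighting and with moment adjustments

Call an estimator *linear* if it has the form $\sum_iW_i(\theta_i;s_1,\dots,s_n)$ for measurable functions $W_i$. This covers rejection, nearest neighbors, kernels of any order and local polynomial weights, with any tuning based on the $s_i$.

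We also let the $W_i$ depend on $\pi$, on $p$, and on the true conditional mean and covariance of $\theta$ as functions of $s$. The definition then covers (2) with $m$ in place of $\hat m_j$, as well as the location and scale adjustment with exact moments.

**Theorem 3.** *Let $L\ge4^d$. For every $\alpha\ge\beta$ and all large $n$, every linear estimator satisfies*
$$
\sup_{\mathcal M}E\big[(\tilde g-g(0|0))^2\big]\ge c\,n^{-2\beta/(2\beta+q+d)}.
$$

For $q=1$ and $\beta=2$, this bound is Blum's rate. The estimator (5) improves on it by a power of $n$ whenever $\alpha>\beta$.

## 4. Choosing the bandwidths

The index $\alpha$ measures how much the best adjustments help, and it is rarely known. The method of Lepski (1990) removes the need to know it.

**Theorem 4.** *Fix $\beta,J,L$ and $\bar\alpha>\beta$. There is an estimator, not depending on $\alpha$, whose integrated risk over $\mathcal M$ is $O(n^{-\zeta})$ for every $\alpha\in[\beta,\bar\alpha]$. There is another whose pointwise risk is $O((\log n/n)^\zeta)$ for every such $\alpha$.*

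By Theorem 2, these are the minimax rates, except for the logarithm in the pointwise rate at $\alpha=\beta$.

## 5. Examples

### 5.1 Example 1: A multimodal posterior

Let $q=1$, $\alpha\ge2$, and
$$
g(\theta|s)=\sum_{j=1}^J\frac{a_j(s)}{\sigma_j(s)}\,f_j\Big(\frac{\theta-m_j(s)}{\sigma_j(s)}\,\Big|\,s\Big).
$$
Suppose that $a_j$, $m_j$, $\sigma_j>0$ and $f_j(\epsilon|\cdot)$ have bounded Hölder norms of order $\alpha$, and that the $f_j$ have bounded derivatives up to order two. Then (3) holds with $\beta=2$ and
$$
T_j(\theta,s)=m_j(0)+\sigma_j(0)\{\theta-m_j(s)\}/\sigma_j(s).
$$
The modes need not be separated or identifiable. For $d=\alpha=10$, the exponent is $4/7$, compared with $4/(d+5)=4/15$.

### 5.2 Example 2: Two crossing components

Let $q=d=1$, let $\beta$ be a noninteger, and suppose that on $U$
$$
g(\theta|s)=a_1+a_2\big(|\theta-s|^\beta+|\theta+s|^\beta\big),\qquad a_1,a_2>0 .
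$$
Then (3) holds with $J=2$ for every $\alpha$.

It does not hold with $J=1$ for any $\alpha>\beta$. Indeed, near the origin the set $\{T_1=0\}$ would be a differentiable curve $\theta=\phi(s)$. Along this curve we would have
$$
h_1(0,s)=a_1+a_2\big(|\phi'(0)-1|^\beta+|\phi'(0)+1|^\beta+o(1)\big)|s|^\beta,
$$
which does not have smoothness $\alpha$. Thus no single adjustment improves the smoothness of this posterior, while Theorem 1 applies with arbitrarily large $\alpha$.

## 6. Conclusion

We obtained the exact pointwise and integrated minimax rates for posteriors whose components become smooth after unknown adjustments. When $\alpha>\beta$, the pointwise rate is polynomially faster than that of any linear estimator.

The results concern rates. Unlike Blum (2010), we do not identify leading constants. Ours are not explicit and may be very large, and the estimators are not meant as practical algorithms. We have not treated adaptation to $\beta$, sequential simulation, or the smallest possible $\gamma$ when $\beta>1$.

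## Appendix A. Hypotheses of Theorem 1

For $\eta>0$, let $\|F\|_\eta$ be the largest of the supremum norms of the partial derivatives of $F$ of order at most $\lceil\eta\rceil-1$, and of the Hölder constants, with exponent $\eta-\lceil\eta\rceil+1$, of those of order $\lceil\eta\rceil-1$.

**(A1)** The marginal density of the summary statistics satisfies $1/L\le p(s)\le L$ for $|s|\le1$.

**(A2)** Equation (3) holds on $U$, with maps $T_j:U\to\mathbb R^q$ such that $T_j(\theta,0)=\theta$ and $\|T_j\|_\gamma\le L$.

**(A3)** The functions $h_j:\mathbb R^q\times[-1,1]^d\to\mathbb R$ satisfy $\|h_j\|_\beta\le L$ and $\sup_e\|h_j(e,\cdot)\|_\alpha\le L$.

**(A4)** The kernel $\tilde K$ is bounded, is supported in $[-1,1]^q$ and has integral one. Its moments of orders $1,\dots,\lceil\beta\rceil-1$ vanish.

Since $\gamma\ge\beta/\beta_1=\max(\beta,1)$, composition gives $\|F\|_\beta\le C$ for all $F\in\mathcal F(J,L)$. In particular, $F$ and the $h_j$ are Hölder continuous with exponent $\beta_1$.

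## Appendix B. Proof of Theorem 1

We use four classical results.

- **Hall (1954).** The integral group ring of a polycyclic group is right Noetherian. Every group of unitriangular integer matrices is polycyclic.
- **Kolmogorov and Tikhomirov (1959).** A Hölder ball of order $\eta$ on a cube of $\mathbb R^q$ can be partitioned into at most $\exp(C\varepsilon^{-q/\eta})$ sets of uniform diameter at most $\varepsilon$, for $0<\varepsilon\le1$.
- **The minimax theorem (Sion, 1958).** If $W$ and $H$ are convex subsets of Euclidean spaces, $W$ is compact, and $f$ is affine in each argument, then $\min_W\sup_Hf=\sup_H\min_Wf$.
- **Bernstein's inequality.** If the $Z_i$ are independent, $|Z_i|\le B$ and $\sum EZ_i^2\le V$, then $|\sum(Z_i-EZ_i)|\le\sqrt{2Vx}+Bx$ with probability at least $1-2e^{-x}$.

### B.1 An algebraic identity

Fix integers $J',k\ge1$. Take as indeterminates the coordinates of $\theta$ and of $q$-vectors $y_{jl\lambda}$, where $1\le j\le J'$, $0\le l\le k$, and $\lambda$ is a multi-index of order less than $k$. Let $\mathcal R$ be the ring of integer polynomials in $(\theta,y)$ modulo the monomials of total degree greater than $k$. We identify each element with its representative of degree at most $k$.

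Let $\Gamma$ be the set of $z\in\mathcal R^q$ with $z(\theta,0)=\theta$, with the product
$$
(zz')(\theta,y)=z\big(z'(\theta,y),y\big)\quad\text{computed in }\mathcal R^q .
$$
With the convention $0^0=1$, define for $\ell\in\mathbb Z$
$$
x_j(\ell)=\theta+\sum_{l,\lambda}\ell^{\,l}\,y_{jl\lambda}\,\theta^\lambda\in\Gamma .
$$

**Lemma 1.** *There are an integer $N\ge1$ and finitely many triples $(c_\nu,\ell_\nu,z_\nu)\in\mathbb Z\times\{1,\dots,N\}\times\Gamma$, depending only on $q,J',k$, such that*
$$
\sum_\nu c_\nu\,\ell_\nu^{\,a}\,\Phi\big(x_j(\ell_\nu)z_\nu\big)=0^a\,\Phi\big(x_j(0)\big)\tag{9}
$$
*for all $j\le J'$, all $a\in\{0,\dots,k\}$ and every function $\Phi:\Gamma\to\mathbb R$.*

**Proof.** For $z\in\Gamma$, substituting $z$ for $\theta$ is a ring endomorphism of $\mathcal R$ that fixes $y$. It sends each monomial to itself plus monomials of higher degree in $y$. Its matrix is therefore unitriangular when the monomials are ordered by degree in $y$. The inverse endomorphism has the same properties, so it is also substitution by an element of $\Gamma$. Hence $\Gamma$ is a group, and it is anti-isomorphic, thus isomorphic, to a group of unitriangular integer matrices. By Hall's theorem, $\mathbb Z[\Gamma]$ is right Noetherian.

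Write $[z]$ for the basis elements of $\mathbb Z[\Gamma]$, and put
$$
X(\ell)=\big(\ell^a[x_j(\ell)]\big)_{j\le J',\,0\le a\le k}\in\mathbb Z[\Gamma]^{J'(k+1)}.
$$
The right submodules generated by $X(0),X(-1),\dots,X(-N)$ increase with $N$, so they stabilize. For some $N\ge1$ we thus have a finite expansion
$$
X(-N)=\sum_\nu c_\nu X(\ell_\nu-N)[z'_\nu],\qquad c_\nu\in\mathbb Z,\quad 1\le\ell_\nu\le N,\quad z'_\nu\in\Gamma .
$$
For each $j$, combine the coordinates of this equality using the coefficients of the polynomial $\ell\mapsto(\ell+N)^a$. We obtain
$$
0^a[x_j(-N)]=\sum_\nu c_\nu\ell_\nu^{\,a}\,[x_j(\ell_\nu-N)z'_\nu].
$$
The linear substitution
$$
y_{jl\lambda}\mapsto\sum_{l'\ge l}\binom{l'}{l}N^{l'-l}y_{jl'\lambda}
$$
preserves degrees and commutes with composition in $\theta$. It defines a homomorphism $\sigma:\Gamma\to\Gamma$, and the binomial theorem gives $\sigma x_j(\ell)=x_j(\ell+N)$. Apply $\sigma$ to the last equality in $\mathbb Z[\Gamma]$ and set $z_\nu=\sigma z'_\nu$. Applying the additive extension of $\Phi$ gives (9). ∎

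### B.2 Extrapolation to the observed summary statistics

Put $U_b=\{|\theta|\le1,\ |s|\le b\}$. In Lemmas 2 and 3, the constants may also depend on $J'$ and $L'$.

**Lemma 2.** *There are constants $\kappa\ge1$ and $0<b_0\le1/(4\kappa)$ such that the following hold for all $b\le b_0$ and $F\in\mathcal F(J',L')$.*

*(a) The set*
$$
E_F=\Big\{s:\ |s|\le b,\ \ |F(0,0)|\le\kappa\max_{|\theta|\le\kappa b}|F(\theta,s)|+\kappa b^\alpha\Big\}
$$
*has Lebesgue measure at least $b^d/\kappa$.*

*(b) We have*
$$
\int_IF(\theta,0)^2d\theta\le\kappa b^{-d}\int_{U_b}F^2+\kappa b^{2\alpha}.
$$

**Proof.** Use Lemma 1 with a fixed integer $k\ge\gamma$. Then also $k\ge\alpha$.

Let $\bar T_j$ be $\theta$ plus the Taylor polynomial of $T_j-\theta$ at the origin, of degree $\lceil\gamma\rceil-1$. We have $|T_j-\bar T_j|\le C(|\theta|+|s|)^\gamma$. Write
$$
\bar T_j(\theta,s)=\theta+\sum_{l,\lambda}y_{jl\lambda}(s)\,\theta^\lambda,
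$$
where $y_{jl\lambda}(s)$ is a homogeneous polynomial of degree $l$. The terms with $l=0$ vanish because $T_j(\theta,0)=\theta$. Consequently, for $|u|\le1$,
$$
|y(u)|\le C|u|,\qquad x_j(\ell)(\theta,y(u))=\bar T_j(\theta,\ell u),\qquad x_j(0)(\theta,y(u))=\theta .
$$

Let $|e|\le b$ and $|u|\le b/N$. Put $\phi_{\nu,u}(e)=z_\nu(e,y(u))$, so that $|\phi_{\nu,u}(e)|\le Cb$. Let $z_{j\nu}=x_j(\ell_\nu)z_\nu\in\Gamma$. The product in $\Gamma$ differs from the true composition only by monomials of degree greater than $k$. Hence
$$
T_j\big(\phi_{\nu,u}(e),\ell_\nu u\big)=z_{j\nu}(e,y(u))+O(b^\gamma).
$$

Let $h_{ja}(e,\cdot)$ be the homogeneous part of degree $a$ in the Taylor polynomial of $h_j(e,\cdot)$ at zero, for $0\le a<\alpha$. Since $\gamma\beta_1=\alpha$, hypothesis (A3) gives
$$
h_j\big(T_j(\phi_{\nu,u}(e),\ell_\nu u),\ell_\nu u\big)=\sum_{a<\alpha}\ell_\nu^{\,a}\,h_{ja}\big(z_{j\nu}(e,y(u)),u\big)+O(b^\alpha).
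$$
Multiply by $c_\nu$, sum over $\nu$, and apply (9) with $\Phi(z)=h_{ja}(z(e,y(u)),u)$. Only the term $a=0$ remains, and it equals $h_j(e,0)$. Summing over $j$ gives the extrapolation formula
$$
\Big|F(e,0)-\sum_\nu c_\nu F\big(\phi_{\nu,u}(e),\ell_\nu u\big)\Big|\le Cb^\alpha .\tag{10}
$$

To prove (a), take $e=0$ and $\kappa$ large. By (10), for every $|u|\le b/N$ at least one of $u,2u,\dots,Nu$ lies in $E_F$. Thus $(2b/N)^d\le N\,\mathrm{Leb}(E_F)$.

To prove (b), note that the Jacobian matrix of $\phi_{\nu,u}$ is within $Cb$ of the identity. For small $b$, this map is therefore injective on $\{|e|\le b\}$, with Jacobian determinant at least $1/2$. Use (10) to bound $F(e,0)^2$, integrate over $e$, average over $u$, and change variables. This gives
$$
\int_{|e|\le b}F(e,0)^2de\le Cb^{-d}\int_{|s|\le b}\int_{|\theta|\le Cb}F^2\,d\theta\,ds+Cb^{q+2\alpha}.
$$
The same argument applies around any $\theta_0\in I$, with $T_j(\theta_0+\cdot,s)-\theta_0$ and $h_j(\theta_0+\cdot,s)$ in place of $T_j$ and $h_j$. Sum over $\theta_0\in b\mathbb Z^q\cap I$. The cubes of radius $b$ cover $I$. The cubes of radius $Cb$ have bounded overlap, and they lie in $[-1,1]^q$ when $b_0$ is small. ∎

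### B.3 Entropy in the acceptance region

**Lemma 3.** *There is a set $\mathcal N\subset\mathcal F(J',L')$ with $\log|\mathcal N|\le Cb'^{-q}$ such that each $F\in\mathcal F(J',L')$ is within $Cr$ of an element of $\mathcal N$, uniformly on $U_b$.*

**Proof.** Let $G$ be the regular grid of $(k+1)^d$ points in $[-b,b]^d$. Tensor interpolation on $G$ reproduces polynomials of degree at most $k$, and its operator norm does not depend on $b$. By Taylor's formula, for $\eta\le k$,
$$
\sup_{|s|\le b}|f(s)|\le C\max_G|f|+C\|f\|_\eta b^\eta .\tag{11}
$$

For each $j$ and each $s\in G$, partition the possible functions $h_j(\cdot,s)$ on $[-L',L']^q$ into sets of diameter at most $r$. Partition the possible maps $T_j(\cdot,s)$ into sets of diameter at most $\tau$. These functions lie in Hölder balls of orders $\beta$ and $\beta/\beta_1$ respectively. The logarithm of the number of resulting classes is at most
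$$
C\big(r^{-q/\beta}+\tau^{-q\beta_1/\beta}\big)=2Cr^{-q/\beta}\le2Cb'^{-q}.
$$

Consider two representations in the same class. Since $b^\alpha\le r$ and $b^\gamma\le\tau$, (11) shows that for $|s|\le b$ their $h_j$ differ by at most $Cr$ and their $T_j$ by at most $C\tau$. The two functions then differ by at most $C(r+\tau^{\beta_1})=2Cr$ on $U_b$. Take one function from each nonempty class. ∎

### B.4 Proof of the pointwise bound

Put $v=nb^db'^q$. The error is at most $JL$, so we may assume that $b\le b_0$ and $v\ge C_0\Lambda_n$ for a large constant $C_0$. Then $b'\ge n^{-1/q}$, and the number $M$ of cells satisfies $\log M\le C\Lambda_n$.

*Step 1: each cell is close to a convex set.* If $\alpha>\beta$, let $\mathcal H_P$ be the set of functions $\sum_jh_j(P_j(\theta,s),s)$ with the $h_j$ as in (A3). If $\alpha=\beta$, let $\mathcal H_P$ be a centered Hölder ball of order $\beta$ on $U$ that contains $\mathcal F(J,L)$.

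In both cases $\mathcal H_P$ is convex and symmetric, and it lies in $\mathcal F(J,L')$ for a constant $L'$. In the second case this follows by taking $T_1=\theta$, since Hölder functions on a cube have extensions of comparable norm. We use Lemmas 2 and 3 for the class $\mathcal F(2J,L')$, which contains every $\mathcal H_P+\mathcal H_Q$.

Each member of $\mathcal F_P$ is within $Cr$ of a member of $\mathcal H_P$ on $\{|\theta|\le\kappa b,\ |s|\le b\}$. This is immediate if $\alpha=\beta$. If $\alpha>\beta$, it holds because $|T_j-P_j|\le C(b^\gamma+\tau)\le2C\tau$ on that set.

*Step 2: a sampling inequality.* We use a small-ball argument in the style of Mendelson (2015). For $F$ in the net of Lemma 3, the number of $s_i$ in $E_F$ is binomial with mean at least $nb^d/(\kappa L)$. Let $\Omega$ be the event that all these numbers are at least $nb^d/(2\kappa L)$ and that $n_b\le2^{d+1}Lnb^d$. By Chernoff's bounds, for large $C_0$,
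$$
\Pr(\Omega^c)\le\exp\big(Cb'^{-q}-nb^d/(8\kappa L)\big)+e^{-cnb^d}\le2e^{-cnb^d}.
$$
On $\Omega$ we have $n_b\asymp nb^d$.

Let $\mathcal T_0=\{t\in\mathcal T:|t|\le\kappa b\}$, and take any $F\in\mathcal F(2J,L')$. Approximate $F$ by an element of the net, and round $\theta$ toward zero to a point of $\mathcal T_0$. Each operation costs at most $Cr$. On $\Omega$, the inequality
$$
|F(0,0)|\le\kappa\max_{t\in\mathcal T_0}|F(t,s_i)|+Cr
$$
therefore holds for at least $cn_b$ accepted indices $i$. Averaging over them gives a constant $A$ such that, on $\Omega$,
$$
|F(0,0)|\le\frac A{n_b}\sum_{i\text{ accepted}}\ \max_{t\in\mathcal T_0}|F(t,s_i)|+Ar\quad\text{for all }F\in\mathcal F(2J,L').\tag{12}
$$

*Step 3: good weights exist.* Work on $\Omega$. Let $W$ be the set of arrays with $\|w\|\le A$ that vanish for $t\notin\mathcal T_0$, and let $H=\mathcal H_P+\mathcal H_Q$. Only finitely many values of $F$ enter below, so the minimax theorem and (12) give
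$$
\min_{w\in W}\sup_{F\in H}\Big\{F(0,0)-\sum_{i,t}w_{it}F(t,s_i)\Big\}
=\sup_{F\in H}\Big\{F(0,0)-\frac A{n_b}\sum_i\max_{t\in\mathcal T_0}|F(t,s_i)|\Big\}\le Ar .
$$
The set $H$ is symmetric and contains $\mathcal H_P\cup\mathcal H_Q$. By Step 1, the minimizing array makes the criterion (4) at most $Cr$. Hence, for all $P$ and $Q$,
$$
\|w^{PQ}\|\le C,\qquad\sup_{F\in\mathcal F_P\cup\mathcal F_Q}\Big|\sum_{i,t}w^{PQ}_{it}F(t,s_i)-F(0,0)\Big|\le Cr.\tag{13}
$$

*Step 4: bias and variance.* Condition on $s_1,\dots,s_n$, on the event $\Omega$. By (A4),
$$
E[\tilde K_{b'}(\theta_i-t)\,|\,s_i]=g(t|s_i)+O(b'^\beta).
$$
Let $P^*$ be a cell containing $g$. By (13), the conditional bias of $S(w^{PQ})$ is at most $Cr$ whenever $P=P^*$ or $Q=P^*$.

The variables $Z_i=\sum_tw^{PQ}_{it}\tilde K_{b'}(\theta_i-t)$ are conditionally independent. They satisfy $|Z_i|\le C/v$ and $E|Z_i|\le C/n_b$, so that $\sum EZ_i^2\le C/v$. Moreover,
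$$
\min_PS(w^{PP^*})\le\min_P\max_QS(w^{PQ})\le\max_QS(w^{P^*Q}).
$$
Bernstein's inequality and a union bound over these at most $2M$ statistics show that, with conditional probability at least $1-2e^{-x}$,
$$
|\hat g-g(0|0)|\le C\Big(r+\sqrt{(\Lambda_n+x)/v}\Big).\tag{14}
$$
The linear term of Bernstein's inequality is absorbed when $\Lambda_n+x\le v$. Otherwise (14) follows from the truncation.

Integrating (14) over $x$ bounds the risk on $\Omega$ by $C(r^2+\Lambda_n/v)$. The complement contributes at most $Ce^{-cnb^d}\le C/v$. This proves (7). ∎

### B.5 Proof of the integrated bound

We may again assume $b\le b_0$. Put $D(F)=\int_{U_b}(F-g)^2p\,d\theta\,ds$. Let $Z_i(F)$ be the $i$th term of (6) for $F$ minus the same term for $g$, with $Z_i(F)=0$ if $i$ is rejected. Since $F$ and $g$ are bounded on $U$,
$$
EZ_i(F)=D(F),\qquad|Z_i(F)|\le C,\qquad EZ_i(F)^2\le CD(F).
$$
By Bernstein's inequality and Lemma 3, with probability at least $1-2e^{-x}$,
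$$
\Big|\frac1n\sum_iZ_i(F)-D(F)\Big|\le\frac{D(F)}2+C\,\frac{b'^{-q}+x}n\quad\text{for all }F\in\mathcal N .
$$
On this event, $D(\check F)\le3\min_{\mathcal N}D+C(b'^{-q}+x)/n$. Also $\min_{\mathcal N}D\le Cb^dr^2$.

The difference $\check F-g$ belongs to $\mathcal F(2J,L)$. Lemma 2(b) and (A1) therefore give
$$
\int_I\big(\check g(\theta)-g(\theta|0)\big)^2d\theta\le C\Big(r^2+\frac{b'^{-q}+x}{nb^d}\Big).\tag{15}
$$
Integrating over $x$ proves (8). ∎

## Appendix C. Proofs of the lower bounds

The upper bounds of Theorem 2 follow from Theorem 1. For the lower bounds we take $n$ large.

### C.1 Models with a common prior

Let $p$ be uniform on $[-2,2]^d$ and let $s^\circ=(3/2,0,\dots,0)$. Consider functions $\Delta$ supported in $\{|\theta|\le1,\ |s|\le1/4\}$, with $|\Delta|\le4^{-q}/2$ and $\int\Delta(\theta,s)d\theta=0$ for every $s$. On $[-2,2]^{q+d}$, define
$$
g_\Delta(\theta|s)=4^{-q}+\Delta(\theta,s)-\Delta(\theta,s-s^\circ).
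$$
All these models have the same $p$ and the same uniform prior, and $g_\Delta=4^{-q}+\Delta$ on $U$. Let $Y_\Delta$ be the likelihood ratio of the sample with respect to $\Delta=0$. Then
$$
E_0[Y_\Delta Y_{\Delta'}]=\Big(1+2\cdot4^{q-d}\!\int\Delta\Delta'\Big)^n\le\exp\Big(Cn\Big|\int\Delta\Delta'\Big|\Big).\tag{16}
$$

Let $\tilde g$ have maximal pointwise risk $R<\infty$. Suppose that a law with likelihood ratio $Y$ gives $\tilde g$ a mean within $R^{1/2}$ of $4^{-q}+\delta$. The Cauchy–Schwarz inequality, applied to $E_0[Y(\tilde g-4^{-q})]$, yields
$$
\delta\le R^{1/2}\big(1+(E_0Y^2)^{1/2}\big).\tag{17}
$$

Fix smooth functions $\psi$ and $\chi$, supported in $[-1,1]^q$ and $[-1,1]^d$, with $\psi(0)=\chi(0)=1$ and $0\le\chi\le1$. We require the moments of $\psi$ of orders $0,\dots,d+1$ to vanish. This is possible because these moments and evaluation at zero are linearly independent functionals.

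For a $q\times d$ matrix $V$ with entries in $[-1/d,1/d]$, put
$$
\Delta_V(\theta,s)=\delta\,\psi\Big(\frac{\theta-Vs}{b'}\Big)\chi\Big(\frac sb\Big),\qquad\delta=c_0b'^\beta .
$$
Suppose that $b\le1/4$ and $b'^\beta\le b^\alpha$, which implies $b'\le b$. For small $c_0$, the corresponding model lies in $\mathcal M$. Indeed, we can take $T_1=\theta-Vs$, $h_1=4^{-q}+\delta\psi(e/b')\chi(s/b)$, and $h_j=0$ for $j>1$. Below, $\mathbf e$ is the first basis vector of $\mathbb R^q$ and $s^1$ is the first coordinate of $s$.

### C.2 Proof of Theorem 2

For the pointwise bound, take $b^\alpha=b'^\beta=(\Lambda_n/n)^{\zeta/2}$, so that $n\delta^2b^db'^q=c_0^2\Lambda_n$. Let $M=\lceil(b/b')^{1/2}\rceil$, and define $V_ls=ls^1\mathbf e/(dM)$ for $1\le l\le M$.

For $l\ne l'$, the supports of $\Delta_{V_l}$ and $\Delta_{V_{l'}}$ can meet only where $|s^1|\le2dMb'$. By (16), the average $Y$ of the $M$ likelihood ratios satisfies
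$$
E_0Y^2\le M^{-1}\exp(Cc_0^2\Lambda_n)+\exp\big(Cc_0^2\Lambda_nMb'/b\big).
$$
If $\alpha=\beta$, then $M=\Lambda_n=1$ and the right side is bounded. If $\alpha>\beta$, then $M\ge n^c$ and $\Lambda_nMb'/b\to0$, so it is bounded for small $c_0$. All $M$ alternatives have $g(0|0)=4^{-q}+\delta$. Thus (17) gives $R\ge c\delta^2$, which is of order $(\Lambda_n/n)^\zeta$.

The integrated bound is the classical hypercube argument, carried out within our models with a common prior. Take $b^\alpha=b'^\beta=n^{-\zeta/2}$. Choose at least $cb'^{-q}$ points $t_l$ such that the cubes of radius $2b'$ around them are disjoint and lie in $I$. For $\epsilon_l\in\{0,1\}$, the functions
$$
\Delta=\delta\,\chi(s/b)\sum_l\epsilon_l\,\psi\big((\theta-t_l)/b'\big)
$$
give models in $\mathcal M$, with $T_1=\theta$.

Changing one $\epsilon_l$ changes $g(\cdot|0)$ on one cube, by $c\delta^2b'^q$ in squared norm. The Kullback–Leibler divergence between the two laws of the sample is at most $Cn\delta^2b^db'^q=Cc_0^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, under such a bound, the worst-case expected number of misidentified $\epsilon_l$ is at least a constant fraction of their number. The integrated risk is therefore at least $c\delta^2$, which is of order $n^{-\zeta}$. ∎

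### C.3 Proof of Theorem 3

We use the principle that linear estimators must also perform well on the convex hull of a class (Donoho, Liu and MacGibbon, 1990). Take $b=1/4$ and $b'=n^{-1/(2\beta+q+d)}$. Let $\mu$ be a smooth probability density supported on the admissible matrices, and put $\bar\Delta=\int\Delta_V\,\mu(V)\,dV$.

The Fourier transform of $\bar\Delta$ in $\theta$ is
$$
\delta\,\chi(4s)\,b'^q\,\hat\psi(b'\xi)\,\hat\mu(\xi s^t).
$$
Since $\hat\mu$ decreases rapidly, $\int|\hat\mu(\xi s^t)|^2ds\le C|\xi|^{-d}$. Plancherel's theorem gives
$$
\int\bar\Delta^2\le C\delta^2b'^{q+d}\int|\hat\psi(\xi)|^2|\xi|^{-d}d\xi\le\frac Cn .
$$
The last integral is finite because of the vanishing moments of $\psi$. By (16), $E_0Y_{\bar\Delta}^2\le C$.

The moments of $\psi$ up to order two vanish. The models $\Delta_V$ and the model $\Delta=0$ therefore share $\pi$, $p$, the conditional mean and the conditional covariance. A linear estimator thus uses the same $W_i$ in all of them.

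Given $s_1,\dots,s_n$, the terms $W_i$ are independent with an integrable sum, so each is integrable. The conditional mean $\sum_i\int W_i\,g_\Delta(\theta|s_i)\,d\theta$ is affine in $\Delta$, and the law of the $s_i$ does not depend on $\Delta$. All likelihood ratios are at most $2^n$, so Fubini's theorem gives
$$
E_{\bar\Delta}\,\tilde g=\int E_{\Delta_V}\tilde g\ \mu(V)\,dV .
$$
This mean is within $R^{1/2}$ of $4^{-q}+\delta$. By (17), $R\ge c\delta^2$, which is the stated bound. ∎

### C.4 Proof of Remark 4

Choose $b$, $b'=c_0b^{\gamma'}$ and $\delta=c_0b'^\beta$ so that $n\delta^2b^db'^q=1$. Take
$$
T_1=\theta+2b'\{1-\chi(s/b)\}\mathbf e,\qquad h_1=4^{-q}+\delta\psi(e/b'),
$$
$$
T_2=\theta,\qquad h_2=-\delta\psi(e/b'+2\mathbf e).
$$
For small $c_0$, we have $\|T_j\|_{\gamma'}\le L$, and (A3) holds.

The two perturbations cancel for $|s|>b$. Their sum $\Delta$ satisfies $\Delta(0,0)=\delta$ and $\int\Delta^2\le C/n$. By (16) and (17), the risk is at least of order $n^{-2/(2+q/\beta+d/(\beta\gamma'))}$. This exponent is smaller than $\zeta$ because $\beta\gamma'<\alpha$. ∎

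## Appendix D. Proof of Theorem 4

Take $k=\lceil\bar\alpha/\beta_1\rceil$ in Appendix B. The constants in (14) and (15) are then uniform over $\alpha\in[\beta,\bar\alpha]$. A model that satisfies the hypotheses with $(\alpha,L)$ also satisfies them with $(\alpha',CL)$ for every $\alpha'\in[\beta,\alpha]$.

Consider the values $\alpha_l=\beta+l/\log n\le\bar\alpha$, $l\ge0$, with exponents $\zeta_l$. For the pointwise problem, put $\rho_l=(\log n/n)^{\zeta_l/2}$ and let $\|\cdot\|$ be the absolute value. For the integrated problem, put $\rho_l=n^{-\zeta_l/2}$ and let $\|\cdot\|$ be the norm of $L^2(I)$. Let $\tilde g_l$ be the corresponding estimator of Section 2, built with $(\alpha_l,CL)$ and $b^{\alpha_l}=b'^\beta=\rho_l$.

Let $l^*$ be the largest $l$ with $\alpha_l\le\alpha$. Apply (14) or (15) with $x=3\log n$, noting that $b'^{-q}$ and $nb^d$ exceed a fixed positive power of $n$. For large $n$, there is a constant $C_*$, not depending on $\alpha$, such that with probability at least $1-1/n$,
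$$
\|\tilde g_l-g(\cdot|0)\|\le C_*\rho_l\quad\text{for all }l\le l^* .
$$

Let $\hat l$ be the largest $l$ such that $\|\tilde g_l-\tilde g_{l'}\|\le2C_*\rho_{l'}$ for all $l'\le l$. Since $\rho_l$ decreases with $l$, on this event $\hat l\ge l^*$, and the error of $\tilde g_{\hat l}$ is at most $3C_*\rho_{l^*}$. Outside the event, the error is bounded by a constant. Finally, $0\le\zeta-\zeta_{l^*}\le C/\log n$, so $\rho_{l^*}^2$ has the order stated in the theorem. ∎
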